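# A Deterministic Truthful Demand Response Auction for XOR Bids: The Ratio 2 under Polynomial Price Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**—A grid that buys stored energy must cover each shortage at low cost, from sellers who submit several alternative bids and may misstate their prices. The online auction of Zhou, Li and Wu for this problem has a stated competitive ratio that grows linearly with the spread between the highest and lowest price. We work in their model, in which quantities are public and bids respect the remaining charge, and we assume that no seller is indispensable. We give a deterministic polynomial-time auction that is truthful in every round, even if a seller changes all of its prices together. It is $(2+\delta)$-competitive, for any number of bids per seller, whenever each round's spread is below a polynomial bound chosen in advance. It needs no estimate of the price level. For arbitrary prices it is $(M+\delta)$-competitive, where $M$ is the number of sellers. The constant 2 is optimal for polynomial spread: unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic truthful polynomial-time auction achieves a smaller constant, even when the spread is at most the largest number of bids of a seller.

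## I. INTRODUCTION

Batteries in homes and vehicles can relieve a grid during a shortage if their owners are paid to discharge. A battery can be discharged to several depths at different costs. Its owner therefore submits several bids, of which at most one may win. In each time slot the grid faces a covering knapsack problem in which every seller holds several private numbers.

Zhou, Li and Wu [1] formulated this problem as an online procurement auction. Their main theorem states a competitive ratio of $2\epsilon^{(t)}\gamma/(\gamma-1)$. Here $\gamma$ compares battery capacity with bid size, and $\epsilon^{(t)}$ is at least the ratio of the largest to the smallest capacity-adjusted price in round $t$. They remove the factor $\epsilon^{(t)}$ only when each seller has one bid. With several bids, prices that differ by a factor of 1000 give a guarantee no better than 2000.

We obtain the constant 2, up to an arbitrarily small $\delta$, for any number of bids and any polynomially bounded spread. We keep the model of [1] and make explicit the usual assumption that no seller is indispensable. The auctioneer chooses $\delta\in(0,1]$ and $\Lambda\ge1$, and our auction runs in time polynomial in the input length, $1/\delta$ and $\Lambda$. Its guarantees are as follows (Theorem 5).

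- On every input, it is deterministic, truthful in each round and individually rational, and it covers the whole shortage.
- It is $(2+\delta)$-competitive if the prices within each round differ by a factor of at most $\Lambda$. The price level may be unknown and may change arbitrarily between rounds.
- It is $(M+\delta)$-competitive whatever the prices are.

The auction reads a price scale from one seller. At that scale it adds a small penalty to the social cost, which makes exact minimization tractable, and it offers Vickrey–Clarke–Groves (VCG) payments to the other sellers. The seller who sets the scale receives a separate payment menu, slightly tilted towards larger quantities. That seller always delivers at least what the others count on, at an extra cost of at most about one optimum.

This extra cost is unavoidable. We show that on a suitable family of rounds, every deterministic truthful auction with a constant ratio below 2 reveals an exact weighted knapsack optimum through its payments. The spread in this family does not depend on the number of bids per seller. Unless $\mathrm{FPT}=\mathrm{W}[1]$, this gives a matching lower bound inside the regime of our upper bound (Theorem 6). We do not determine the best ratio for superpolynomial spread.

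Sec. II discusses earlier work and Sec. III gives the model. Sec. IV reduces the online problem to single rounds, and Sec. V constructs the one-round auction. Sec. VI proves the lower bound, and Sec. VII concludes.

## II. RELATED WORK

With one bid per seller, monotonicity suffices for truthfulness. Briest *et al.* [2] give a deterministic truthful fully polynomial-time approximation scheme (FPTAS) in that setting, and Chen *et al.* [3] give one for emergency demand response. These remain preferable for single bids, but they do not cover sellers with several private prices. Kothari *et al.* [4] allow richer bids, and their scheme is only approximately truthful.

For *selling* identical units to bidders with XOR bids, Dobzinski and Nisan [5] give a deterministic truthful approximation scheme. Theorem 6 shows that procurement has no such scheme unless $\mathrm{FPT}=\mathrm{W}[1]$. Dobzinski and Dughmi [6] and Vöcking [7] give randomized schemes for selling. Both favor quantities divisible by large powers of two in order to make exact optimization easy. Our penalty adapts their idea to the partial sums of a covering problem. Using some bids to calibrate the offers made to other bidders is also familiar, for example from [8].

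Cost minimization has its own obstacles. Nisan and Ronen [9] show that suboptimal VCG-based mechanisms for it have unbounded ratio. The randomized reduction of Dughmi and Roughgarden [10] gives only an additive guarantee for covering problems. Minooei and Swamy [11] obtain multiplicative guarantees for multidimensional facility location and vertex cover. We know of no published deterministic polynomial-time auction for our problem that is truthful against joint misreports and has a ratio independent of the prices.

Lavi *et al.* [12] and Dobzinski and Nisan [13] prove factor-2 barriers for selling exponentially many units, assuming respectively that all units are allocated and that the mechanism is scalable. Like them, we derive an affine structure from truthfulness. Like Dobzinski and Vondrák [14], we extract hardness from one bidder's menu. Our argument concerns explicit bids of bounded spread, and it allows the auction to buy more than it needs.

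## III. SYSTEM MODEL AND PRELIMINARIES

### A. System Model

Write $[n]=\{1,\dots,n\}$. There are $M$ agents and $T$ rounds, and agent $i$ has battery capacity $C_i$. We omit the round index when discussing one round.

In a round, the grid needs $D>0$ units of energy. Agent $i$ submits at most $K$ bids $(e_{i,k},c_{i,k})$, indexed in nondecreasing order of the quantity $e_{i,k}$. Quantities are integers and prices are nonnegative rationals, all written in binary. Option $0$ means not selling, with $e_{i,0}=c_{i,0}=0$.

An *allocation* $x$ gives each agent one option $x_i$. It is *feasible* if $\sum_i e_{i,x_i}\ge D$. Its cost is $c(x)=\sum_i c_{i,x_i}$, and $c_{-i}(x)$ is the same sum without agent $i$. An agent with $x_i\neq0$ is *active*. The least cost of a feasible allocation is $\mathrm{OPT}$.

We make three assumptions throughout.

- **(A1)** Quantities are public and prices are private.
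- **(A2)** No bid exceeds the agent's remaining charge.
- **(A3)** In each round, any $M-1$ agents can cover the demand.

The first two are from [1]. The third is the standard condition for truthfulness and individual rationality to be compatible [11].

As in [1], the offline optimum is the cheapest sequence of feasible allocations of the submitted bids that respects all capacities. An online auction is *$\alpha$-competitive* if its total cost is at most $\alpha$ times this optimum.

**Definition 1.** The *spread* of a round is its largest bid price divided by its smallest, and is infinite if a price is zero. Put $\sigma=c_{1,1}$. The round is *$\Lambda$-regular* if $\sigma>0$, every bid price is at least $\sigma/\Lambda$, and any $M-1$ agents can cover $D$ using only bids priced at most $\Lambda\sigma$.

By (A3), a round of spread at most $\Lambda$ is $\Lambda$-regular. A regular round may also contain arbitrarily high prices.

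### B. Truthful Procurement Auction Design

An agent's utility in a round is its payment minus the true cost of its assigned option.

**Definition 2.** An auction is *truthful* if, in every round and for any bids of the others, reporting its true price vector maximizes an agent's utility in that round. It is *individually rational* if this utility is nonnegative. It has *no positive transfers* if no agent ever pays the grid.

Truthfulness is thus required round by round, as in [1]. The analysis in [1] treats one bid at a time, whereas we allow an agent to change all its prices.

This distinction matters. Let $D=1$, let agent 1 have bids $(1,1)$ and $(2,2)$, and let agent 2 have the bid $(1,10)$. Algorithm 2 of [1] pays agent 1 the amount 2. It pays 9 if agent 1 reports the price 9 for its losing bid.

We use the taxation principle, stated next.

**Theorem 1** ([15, Ch. 9]). A deterministic one-round auction is truthful if and only if the following holds for each agent $i$. The other agents' bids determine a *menu* of payments $P_i(k)\in\mathbb R\cup\{-\infty\}$. Agent $i$ receives an option $k$ maximizing $P_i(k)-c_{i,k}$ and is paid $P_i(k)$.

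## IV. THE ONLINE AUCTION FRAMEWORK

The framework of [1] adds a surcharge to the bids of depleted batteries and loses a factor $\gamma/(\gamma-1)$. Under (A2), the surcharge is unnecessary.

**Algorithm 1: The online auction $\mathcal A_{online}$.** In each round, run the one-round auction $\mathcal A_{one}$ on the submitted prices, and carry out its allocation and payments.

**Theorem 2.** Suppose that in every round $t$, $\mathcal A_{one}$ returns a feasible allocation of cost at most $\alpha\,\mathrm{OPT}^{(t)}$. Then $\mathcal A_{online}$ respects all capacities and is $\alpha$-competitive.

*Proof:* Each agent wins at most one bid per round, and by (A2) this bid fits its remaining charge. Every offline solution is feasible in each round, so it costs at least $\sum_t\mathrm{OPT}^{(t)}$. □

## V. THE ONE-ROUND DEMAND RESPONSE AUCTION

### A. Two Kinds of Menus

Fix rationals $\delta\in(0,1]$ and $\Lambda\ge1$, and put $\eta=\delta/(5KM)$. Call an agent $i\ne1$ *coordinated* if all of the following hold:

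- $\sigma>0$;
- every bid price of every other agent is at least $\sigma/\Lambda$;
- the other agents can cover $D$ with bids priced at most $\Lambda\sigma$.

All remaining agents, including agent 1, are *cautious*. An agent's status does not depend on its own prices. In a $\Lambda$-regular round, agent 1 is the only cautious agent.

**Cautious agents.** Let $F_i(k)$ be the least cost at which the agents other than $i$ can supply at least $D-e_{i,k}$. It is finite by (A3) and nonincreasing in $k$. From the other agents' bids alone, compute estimates satisfying

$$F_i(k)\le\tilde F_i(k)\le(1+\eta)F_i(k).$$

Standard knapsack rounding does this in polynomial time. Try each value $z$ for the largest price used, discard dearer bids, and round prices up to multiples of $\eta z/M$. Then maximize supply for each rounded total by dynamic programming. The case $z=0$ is checked directly.

The estimates will be multiplied by

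$$\lambda_k=1+3\eta(K-k)\in[1,2].$$

**Coordinated agents.** Let $B=\lceil\log_2(D+1)\rceil$. For an integer $r\in[1,D]$, put $\nu(r)=B-s$, where $2^s$ is the largest power of two dividing $r$. Put $\nu(0)=0$.

A *ledger* for an allocation $x$ is a sequence of integers $r_0,\dots,r_M\in[0,D]$ with

$$r_0=0,\qquad r_M=D,\qquad r_m\le r_{m-1}+e_{m,x_m}\quad(m\in[M]).$$

An allocation has a ledger exactly when it is feasible. For feasible $x$, let $\pi_0(x)$ be the least value of $\sum_{m=1}^M\nu(r_m)$ over its ledgers. Let $\pi(x)=0$ if at most two agents are active, and $\pi(x)=\pi_0(x)$ otherwise. Then $0\le\pi(x)\le MB$. Define

$$\mu=\frac{\eta\sigma}{\Lambda MB},\qquad \Phi(x)=c(x)+\mu\pi(x),$$

$$G_i(k)=\min\{c_{-i}(x)+\mu\pi(x): x\text{ feasible},\ x_i=k\}.$$

**Algorithm 2: The one-round auction $\mathcal A_{one}$.**

1. Classify each agent as coordinated or cautious.
2. For each cautious $i$, set $g_i(k)=\lambda_k\tilde F_i(k)$. Let $a_i$ be the largest $k$ minimizing $c_{i,k}+g_i(k)$.
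3. If some agent is coordinated, compute one feasible minimizer $x$ of $\Phi$. For each coordinated $i$, set $g_i=G_i$ and $a_i=x_i$.
4. Assign option $a_i$ to each agent $i$ and pay it $g_i(0)-g_i(a_i)$.

### B. Feasibility and Approximation Ratio

**Theorem 3.** $\mathcal A_{one}$ runs in time polynomial in the input length, $1/\delta$ and $\Lambda$. Its allocation is feasible and costs at most $(M+\delta)\mathrm{OPT}$. In a $\Lambda$-regular round it costs at most

$$\min\Big\{(2+\delta)\mathrm{OPT},\ \ (1+\delta)\mathrm{OPT}+\max_k c_{1,k}\Big\}.$$

*Proof:* We establish four claims.

**Claim 1:** For a coordinated agent $i$, each $G_i(k)$ and an allocation attaining it can be computed within the stated time.

*Proof of Claim 1:* Allocations with at most two active agents can be enumerated. It therefore suffices to solve the problem with $\pi_0$ in place of $\pi$.

Restrict agent $i$ to option $k$, at price zero. Since $i$ is coordinated, the optimum is at most $(M-1)\Lambda\sigma+\mu MB\le V$, where $V=M\Lambda\sigma$.

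Set $\bar J_0(0)=0$ and $\bar J_0(r)=\infty$ for $r>0$. For $m\in[M]$ and integers $0\le r\le D$, define

$$J_m(r)=\min_l\big\{c_{m,l}+\bar J_{m-1}(\max\{0,r-e_{m,l}\})\big\},$$

$$\bar J_m(r)=\min_{r\le r'\le D}\{J_m(r')+\mu\nu(r')\}.$$

Any value of $J_m$ above $V$ is replaced by $\infty$, and both functions are $\infty$ beyond $D$. All terms are nonnegative, so this truncation preserves the optimum, which is $\bar J_M(D)$.

Both functions are nondecreasing. We store each by its *breakpoints*, the arguments $r$ at which its value is smaller than at $r+1$.

Let $r>0$ be a breakpoint of $\bar J_m$, and let $2^s$ be the largest power of two dividing $r$. Then $J_m(r)+\mu\nu(r)$ is finite and is strictly less than $J_m(r')+\mu\nu(r')$ for all $r'\in(r,D]$. Either $r+2^s>D$ or $\nu(r+2^s)\le\nu(r)-1$. In both cases,

$$J_m(r+2^s)>J_m(r)+\mu. \tag{1}$$

For a fixed $s$, successive breakpoints of this kind therefore have $J_m$-values more than $\mu$ apart. Hence $\bar J_m$ has at most $1+B(1+V/\mu)$ breakpoints, and $V/\mu=M^2B\Lambda^2/\eta$.

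It remains to find them. Every breakpoint of $J_m$ has the form $\min\{D,z+e_{m,l}\}$, where $z$ is a breakpoint of $\bar J_{m-1}$. By (1), the interval $[r,r+2^s)$ contains a breakpoint $z'$ of $J_m$, so $r=2^s\lfloor z'/2^s\rfloor$. These numbers, together with $0$, form a polynomial list of candidates. Suffix minima over the list give $\bar J_m$, and backtracking gives the allocation. □

Step 3 can now obtain $x$ by minimizing $c_{i,k}+G_i(k)$ over $k$ for one coordinated agent. This proves the running time. If no agent is coordinated, let $x$ denote an optimal allocation, used only in the analysis.

**Claim 2:** We have $c(x)\le(1+\eta)\mathrm{OPT}$. Moreover, for every agent $i$ and option $k$,

$$c(x)\le c_{i,k}+(1+\eta)F_i(k). \tag{2}$$

*Proof of Claim 2:* Both statements are immediate if $x$ is optimal. Otherwise some agent is coordinated, so at most one agent has a price below $\sigma/\Lambda$.

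Let $y$ be feasible. If $y$ has at least three active agents, then $c_{-i}(y)\ge\sigma/\Lambda$. If it has fewer, then $\pi(y)=0$. In both cases $\mu\pi(y)\le\eta\,c_{-i}(y)$, so

$$c(x)\le\Phi(x)\le\Phi(y)\le c_{i,y_i}+(1+\eta)c_{-i}(y).$$

Take $y$ to be optimal for the first statement, and cheapest subject to $y_i=k$ for the second. □

**Claim 3:** Every agent has $a_i\ge x_i$. Hence $a$ is feasible.

*Proof of Claim 3:* Only cautious agents need an argument. Put $l=x_i$ and let $k<l$. Since $c(x)\ge c_{i,l}+F_i(l)$, inequality (2) gives

$$c_{i,l}-c_{i,k}\le(1+\eta)F_i(k)-F_i(l).$$

Since $\lambda_k-\lambda_l\ge3\eta\ge\eta(1+\lambda_l)$, we have $\lambda_k-1-\eta\ge\lambda_l(1+\eta)-1\ge0$. Together with $F_i(k)\ge F_i(l)$, this yields

$$(1+\eta)F_i(k)-F_i(l)\le\lambda_kF_i(k)-\lambda_l(1+\eta)F_i(l)\le g_i(k)-g_i(l).$$

Thus $c_{i,l}+g_i(l)\le c_{i,k}+g_i(k)$ for all $k<l$. The largest minimizer is therefore at least $l$. □

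**Claim 4:** Each cautious agent has $c_{i,a_i}\le(1+\delta/M)\mathrm{OPT}$.

*Proof of Claim 4:* Let $k$ be its option in an optimal allocation, so that $c_{i,k}+F_i(k)=\mathrm{OPT}$. Since $g_i\ge0$,

$$c_{i,a_i}\le c_{i,k}+g_i(k)\le\lambda_0(1+\eta)\mathrm{OPT}\le(1+5\eta K)\mathrm{OPT}.\qquad\square$$

The coordinated agents together cost at most $c(x)\le(1+\delta/M)\mathrm{OPT}$. The total cost is thus a sum of at most $M$ terms, each at most $(1+\delta/M)\mathrm{OPT}$. In a regular round there are only two terms, and agent 1's term is also at most $\max_kc_{1,k}$. Since $M\ge2$ by (A3), the bounds follow. □

### C. Truthfulness of the Online Procurement Auction

**Theorem 4.** On all inputs, $\mathcal A_{one}$ is truthful and individually rational and has no positive transfers.

*Proof:* An agent's status is independent of its own prices. So is its function $g_i$: a cautious agent's function uses only the other agents' bids, and a coordinated agent is not the owner of $\sigma$.

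Each $a_i$ minimizes $c_{i,k}+g_i(k)$. For a cautious agent this is Step 2. For a coordinated agent, $c_{i,k}+G_i(k)$ is the minimum of $\Phi$ over allocations giving it option $k$, and $x$ minimizes $\Phi$ overall.

Theorem 1 therefore applies with $P_i(k)=g_i(0)-g_i(k)$. Option $0$ gives utility zero, so the payment is at least $c_{i,a_i}\ge0$. □

Theorems 2, 3 and 4 give our main result.

**Theorem 5.** Assume (A1)–(A3), and let $\delta\in(0,1]$ and $\Lambda\ge1$ be rational. Then $\mathcal A_{online}$ is deterministic, truthful and individually rational, and has no positive transfers. It covers every demand, respects all capacities, and runs in time polynomial in the input length, $1/\delta$ and $\Lambda$. It is $(M+\delta)$-competitive on all inputs. It is $(2+\delta)$-competitive if every round is $\Lambda$-regular, and in particular if every round has spread at most $\Lambda$.

By Theorem 3, the ratio in a regular round is close to $1+\delta$ when agent 1's prices are small relative to the optimum.

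## VI. A MATCHING LOWER BOUND

**Theorem 6.** Fix a rational $\xi\in(0,1)$. Suppose that a deterministic truthful one-round auction computes its allocation and payments in polynomial time. Suppose also that it covers the demand at cost at most $(2-\xi)\mathrm{OPT}$ in every round that satisfies (A3) and has spread at most $K$, the largest number of bids of an agent. Then $\mathrm{FPT}=\mathrm{W}[1]$.

The theorem applies to online auctions by taking $T=1$. Theorem 5 with $\Lambda=K$ achieves $2+\delta$ on the same rounds.

The proof follows the menu of one agent, the *probe*. We make the probe compete with each other agent at a separate price level. A ratio below 2 forces exactly one of the two to win each such competition. This constraint determines certain differences in the probe's menu. Symbols introduced below are local to this section, and all prices are rational.

### A. The Hard Rounds

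Take $n\ge2$ lists of integers $0=s_{j,1}<\dots<s_{j,L}$ for $j\in[n]$. Put

$$N=\lceil10^4n/\xi\rceil,\qquad H=N^{2n+4},$$

and assume $L\ge H$. For $k\in[L]^n$, write $s(k)=\sum_js_{j,k_j}$. Let $S=\sum_js_{j,L}$, and fix an integer target $\tau\in[0,S]$. Define

$$U=S+1,\qquad Q_j=3^j(n+1)U,\qquad D=2Q_n,$$

$$r_a=nU+a\quad\text{for }a\in\{0,1,\tau,S\}.$$

Agent $j\in[n]$ has the following bids:

- $L$ *small* bids, of quantities $U+s_{j,l}$ and prices $x_{j,l}$;
- a *medium* bid, of quantity $Q_j$ and price $y_j$;
- a *large* bid, of quantity $2Q_j$ and price $z_j$.

We name each option of the probe by its *residual* $r$, meaning that it supplies $D-r$. The residuals are $0$, the numbers $r_a$, and all $Q_j$ and $2Q_j$. Residual $D$ is the option of not selling.

Assumption (A3) holds. Agent $n$ can cover $D$ alone, and so can the probe.

One small bid from each agent supplies less than $(n+1)U$ in total, and $(n+1)U+\sum_{i<j}2Q_i<Q_j$. Also $(n-1)U+S<nU$. This gives two facts about agents $1,\dots,n$.

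- **(F1)** Suppose no agent after $j$ uses a medium or large bid. Then supplying $Q_j$ requires $j$'s medium or large bid, and supplying $2Q_j$ requires its large bid.
- **(F2)** Small bids alone supply $r_a$ exactly when all $n$ agents are active and their indices satisfy $s(k)\ge a$.

Put $Y_j=N^{2j+2}$ and $Z_j=N^{2j+3}$. At a rational *scale* $R>0$ we use two classes of price vectors for agent $j$. In both, $x_{j,l}$ is nondecreasing in $l$.

| Class | $x_{j,l}/R$ | $y_j/R$ | $z_j/R$ |
|---|---|---|---|
| wide | $[1,N^2]$ | $[Y_j/20,\,20Y_j]$ | $[Z_j/20,\,20Z_j]$ |
| standard | $[1,N]$ | $[Y_j,\,2Y_j]$ | $[Z_j,\,2Z_j]$ |

The probe's prices will lie in $[R,HR]$. Every round below therefore has spread at most $H\le K$, and the ratio $2-\xi$ applies. Until the end of Sec. VI-B, we measure prices and payments in units of $R$.

Fix wide prices for agents $1,\dots,n$, and let $F(r)$ be their least cost of supplying $r$. By (F1) and (F2),

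$$F(Q_j)=y_j,\qquad F(2Q_j)=z_j,\qquad F(r)\le nN^2\ \text{ for residuals }r<Q_1.$$

For $r<D$, let $p(r)$ be the highest payment on the probe's menu among residuals in $[r,D)$. Let $p(D)$ be its payment for not selling, plus 1.

For $r<D$, one run of the auction computes $p(r)$. Let the probe ask 1 for residuals in $[r,D)$ and $H$ for the smaller residuals. Then $\mathrm{OPT}\le1+y_n$. Both $H$ and $z_n$ exceed twice this amount, so the probe receives a residual in $[r,D)$. By Theorem 1 it is paid $p(r)$, which is therefore finite. Asking $H$ for every bid shows similarly that $p(D)$ is finite.

For residuals $r<r'$ and $0\le t\le H/2$, the *test* $(r,r',t)$ is the following price vector of the probe. It asks 1 for residuals in $[r',D)$, asks $1+t$ for those in $[r,r')$, and asks $H$ for the smaller ones. In this test,

$$\mathrm{OPT}\le\min\{1+F(r'),\ 1+t+F(r)\}.$$

As above, the probe never sells at price $H$, and it does sell unless $r'=D$. Say that it *steps up* if it receives a residual in $[r,r')$, and that it *stays* otherwise. Theorem 1 gives

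$$\text{steps up}\ \Rightarrow\ p(r)-p(r')\ge t,\qquad \text{stays}\ \Rightarrow\ p(r)-p(r')\le t. \tag{3}$$

**Lemma 1.** For residuals $r<r'$,

$$F(r')/2-F(r)-1\ \le\ p(r)-p(r')\ \le\ 2F(r')+1.$$

*Proof:* With $t=2F(r')+1$, stepping up costs at least $2\,\mathrm{OPT}$. The probe therefore stays, and (3) gives the upper bound.

Now let $t=F(r')/2-F(r)-1$. If $t\ge0$, staying costs at least $F(r')\ge2\,\mathrm{OPT}$, so the probe steps up and (3) gives the lower bound. If $t<0$, then $r'<D$, and $p(r)\ge p(r')$ by definition. □

### B. One Agent against the Probe

Fix $j\in[n]$ and wide prices for the other agents in $[n]$. Write $j$'s price vector as $b=(x,y,z)$, and let $b(k)$ be the price of its option $k$. Put $x_0=0$, $Y=Y_j$ and $Z=Z_j$. We consider three kinds of residual pairs.

| Row | $r$ | $r'$ | Upper option $o$ of $j$ | Lower options of $j$ |
|---|---|---|---|---|
| 1 | $r<Q_1$ | $Q_j$ | medium | not selling, small |
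| 2 | $Q_j$ | $2Q_j$ | large | medium |
| 3 | $r<Q_1$ | $2Q_j$ | large | not selling, small, medium |

For a given pair, let $\Delta(b)=p(r)-p(r')$. The *gap* of a lower option $k$ is $d_k(b)=b(o)-b(k)$.

**Lemma 2.** In each row, $b(o)/3\le\Delta(b)\le3b(o)$ for every wide $b$. Moreover, let $b,b^1,\dots,b^m$ be wide, and suppose that each lower option $k$ has $d_k(b)<d_k(b^i)$ for some $i$. Then $\Delta(b)\le\max_i\Delta(b^i)$.

*Proof:* Let $X=Y$ in row 1 and $X=Z$ otherwise. Then $F(r')=b(o)\in[X/20,20X]$ and $1+F(r)\le21X/N$. Lemma 1 gives the first statement.

Consider a test with $t\ge X/60$, for any wide $b$. The auction's cost is below $42X$. It therefore accepts no medium or large bid of a later agent, and no bid of $j$ above $o$. If the probe stays, (F1) shows that $j$ receives $o$.

If the probe steps up, $j$ cannot receive $o$. To see this, put $v=\min\{t,b(o)\}\ge X/60$. Accepting both bids would cost at least $2v$, whereas

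$$(2-\xi)\mathrm{OPT}\le(2-\xi)(v+21X/N)\le(2-\xi)(1+\xi/2)v<2v.$$

So $j$ receives a lower option. In row 2, this conclusion also uses (F1).

Suppose the second statement fails. Choose a rational $t$ strictly between $\max_i\Delta(b^i)$ and $\Delta(b)$. By the first statement, $X/60\le t\le H/2$. In this test, $j$ faces one fixed menu $P$.

By (3), agent $j$ receives $o$ at every $b^i$. Hence $d_k(b^i)\le P(o)-P(k)$ for all $i$ and $k$. At $b$ it receives some lower option $k$, so $d_k(b)\ge P(o)-P(k)$. This contradicts the hypothesis. □

**Lemma 3.** There is a number $w\in[1/6,4]$, and for each residual $r<Q_1$ there are reals $h_{r,0},\dots,h_{r,L}$, such that

$$p(r)-p(Q_j)=wy-\phi_r(x),\qquad \phi_r(x)=\min_{0\le l\le L}(wx_l+h_{r,l})$$

for every wide $b$ with $Y/2<y<19Y$.

*Proof:* Fix $r$. Let $\Delta_1,\Delta_2,\Delta_3$ correspond to the three rows, so that $\Delta_3=\Delta_1+\Delta_2$.

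*Dependence on $y$.* Fix $x$. For rationals $u\in[Y/20,19Y]$ and $v\in[Z/2,3Z]$, define

$$f(u)=\inf\{\Delta_1(x,y,z):y>u\},\qquad g(v)=\inf\{\Delta_2(x',y,z):z-y>v\}.$$

Both infima are over wide vectors, and the second also ranges over $x'$. Thus $g$ depends on neither $r$ nor $x$.

Put $b^\zeta(u,v)=(x,\,u+\zeta,\,u+v+2\zeta)$. Lemma 2 with $m=1$ shows that, as $\zeta\downarrow0$, the values of $\Delta_1$ and $\Delta_2$ at $b^\zeta(u,v)$ tend to $f(u)$ and $g(v)$. In particular, $u/3\le f(u)\le3u$.

Suppose $u,u'\ge Y/2$ and $u+v=u'+v'$. Apply Lemma 2 in row 3 to $b^\zeta(u,v)$, comparing it with $b^{2\zeta}(u',v')$ and $b^{2\zeta}(Y/20,v)$. The first comparison vector has strictly larger gaps $z-x_l$ for $0\le l\le L$. The second has a strictly larger gap $z-y$. In the limit,

$$f(u)+g(v)\le\max\{f(u')+g(v'),\ f(Y/20)+g(v)\}.$$

Since $f(Y/20)\le3Y/20<Y/6\le f(u)$, we get $f(u)+g(v)\le f(u')+g(v')$. By symmetry, equality holds.

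Consequently, $f(u+d)-f(u)=g(Z+d)-g(Z)$ whenever $u,u+d\in[Y/2,19Y]$. The increments of $f$ depend only on their length, so $f$ is affine on the rationals of this interval. Its slope is $w=(g(Z+Y)-g(Z))/Y$, which is independent of $r$ and $x$. Also

$$18Yw=f(19Y)-f(Y)\in[10Y/3,\ 57Y],$$

so $w\in[1/6,4]$.

For $Y/2\le u<y<19Y$, we have $f(u)\le\Delta_1(x,y,z)\le f(y)$, by the definition of $f$ and Lemma 2. Letting $u\uparrow y$ gives $\Delta_1=wy-\phi_r(x)$ for some bounded function $\phi_r$.

*Dependence on $x$.* Put $h_{r,l}=\sup_x(\phi_r(x)-wx_l)$, over wide $x$. Then $\phi_r(x)\le\min_l(wx_l+h_{r,l})$.

Suppose this is strict at some $x$. For each $l$, choose $x^l$ with $\phi_r(x^l)-wx^l_l>\phi_r(x)-wx_l$. Put

$$b=(x,2Y,Z),\qquad b^l=(x^l,\ 2Y-x_l+x^l_l+\zeta,\ Z).$$

For small $\zeta>0$ and every $l$, we have $d_l(b^l)>d_l(b)$ and $\Delta_1(b^l)<\Delta_1(b)$. This contradicts Lemma 2. □

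Define $W_a=p(r_a)-p(r_S)$.

**Lemma 4.** Suppose the other agents in $[n]$ have standard prices. With $w$ as in Lemma 3, there are reals $h'_{a,l}$ such that, for all standard $b$ and all $a$,

$$W_a=wx_L-\min_{l\in[L]}(wx_l+h'_{a,l}).$$

*Proof:* Lemma 3 gives $p(0)-p(r_a)=\phi_{r_a}(x)-\phi_0(x)$. By Lemma 1, this is at most $2nN+1$ for standard $x$. It is at least $N^2/2-1>2nN+1$ whenever $F(r_a)\ge N^2$. Since $\phi_0$ is nondecreasing, we conclude that

$$\phi_{r_a}(x')>\phi_{r_a}(x)$$

whenever $x$ is standard, $x'\ge x$ is wide, and $F(r_a)\ge N^2$ at $x'$. We use this twice. In both cases, (F2) gives the condition on $F$.

First take $x=(N,\dots,N)$ and $x'=(N^2,\dots,N^2)$. Then $h_{r_a,0}\ge\phi_{r_a}(x')>\phi_{r_a}(x)$. By monotonicity, the term $l=0$ never attains the minimum at a standard vector.

Next take $a=S$, $x=(1,\dots,1,N)$ and $x'=(1,\dots,1,N^2)$. Only the term $l=L$ changes between these vectors, so it is the unique minimizer at $x$. Moving from $x$ to any standard vector does not increase that term and does not decrease any other. Hence $\phi_{r_S}=wx_L+h_{r_S,L}$ on standard vectors.

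The lemma follows from $W_a=\phi_{r_S}-\phi_{r_a}$. □

### C. The Payments Reveal an Exact Optimum

A *shape* is a rational array $u$ with $0=u_{j,1}\le\dots\le u_{j,L}$ for each $j\in[n]$. Let $\|u\|$ be its largest entry. A scale $R$ *fits* $u$ if $\|u\|\le(N-2)R$. For such a scale, let $c(u,R)$ be the standard profile

$$x_{j,l}=R+u_{j,l},\qquad y_j=Y_jR,\qquad z_j=Z_jR.$$

**Lemma 5.** There are weights $w_1,\dots,w_n\in[1/6,4]$ such that, at every profile $c(u,R)$ and for every $a\in\{0,1,\tau,S\}$,

$$p(r_0)-p(r_a)=\min\Big\{\sum_jw_ju_{j,k_j}:\ k\in[L]^n,\ s(k)\ge a\Big\}.$$

*Proof:* We proceed in four steps.

**Step 1: $W_a$ depends only on the shape.** Suppose $R$ fits $u$ and $R\le R'\le2R$. Then $c(u,R')$ is also standard at scale $R$. Change $c(u,R)$ into $c(u,R')$ one agent at a time. By Lemma 4, no change affects $W_a$. Any two fitting scales are connected by such moves, so we may write $W_a(u)$.

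Put $E_a(u)=W_0(u)-W_a(u)=p(r_0)-p(r_a)\ge0$. For $k\in[L]^n$, let $\chi^k$ be the shape whose $(j,l)$ entry is 1 if $l>k_j$ and 0 otherwise.

For the shape $t\chi^k$, use the scale $R=t/(N-2)$. Then $F(r_a)=nR$ if $s(k)\ge a$, and $F(r_a)\ge t$ otherwise. Lemma 1 gives, for every rational $t>0$,

$$E_a(t\chi^k)\le t/10\ \text{ if }s(k)\ge a,\qquad E_a(t\chi^k)\ge t/3\ \text{ if }s(k)<a. \tag{4}$$

**Step 2: The weights are constant.** Fix $j$ and the other agents' shapes $u_{-j}$. Let $\omega(t)$ be the value of $W_0$ when $u_j=(0,\dots,0,t)$. For large $t$, the scale $R=t/(N-2)$ fits and $F(r_S)\ge t$. Lemma 1 then gives $\omega(t)\ge t/3$, so $\omega$ is not constant.

For each scale $R$ fitting $u_{-j}$, Lemma 4 describes $\omega$ on $[0,(N-2)R]$ as the maximum of a constant and an affine function of slope $w$. Hence $w$ is the same for all sufficiently large $R$, and it equals $\lim_{t\to\infty}\omega(t)/t$.

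By Lemma 4 again, changing another agent's shape by at most $d$ in each entry changes $W_0$ by at most $8d$. The limit is therefore independent of $u_{-j}$. Call it $w_j$.

**Step 3: A formula in all shapes at once.** Put

$$\Psi_a(u)=\sum_jw_ju_{j,L}-W_a(u),\qquad \langle u,k\rangle=\sum_jw_ju_{j,k_j}.$$

Then $E_a=\Psi_a-\Psi_0$. Fix $u_{-j}$ and let $u_j$ range over a bounded set. Lemma 4, at a large enough scale, shows that $\Psi_a$ has the form $\min_l(w_ju_{j,l}+h_l)$ there. In particular, $\Psi_a$ is nondecreasing and Lipschitz.

For $t\ge\|u\|$, we have $u_{j,m}=\min_l\{u_{j,l}+t\cdot\mathbf 1[m>l]\}$. Substituting this identity for one agent after another gives

$$\Psi_a(u)=\min_{k\in[L]^n}\{\langle u,k\rangle+\Psi_a(t\chi^k)\}. \tag{5}$$

Let $t\to\infty$, and write $\kappa_a(k)=\sup_t\Psi_a(t\chi^k)$, which may be infinite. Then

$$\Psi_a(u)=\min_{k\in[L]^n}\{\langle u,k\rangle+\kappa_a(k)\}. \tag{6}$$

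**Step 4: The additive terms vanish.** Let $k^\circ=(1,\dots,1)$ and $u=t\chi^{k^\circ}$. Let $k$ attain the minimum in (6) for $a=0$. If $k\ne k^\circ$, then $s(k)\ge1$, and (4) and (5) give

$$\Psi_1(u)\le\langle u,k\rangle+\Psi_0(t\chi^k)+t/10\le\Psi_0(u)+t/10.$$

But (4) also gives $E_1(u)\ge t/3$, a contradiction. Thus $\Psi_0(t\chi^{k^\circ})=\kappa_0(k^\circ)$ for all $t>0$, and by continuity also for $t=0$. Every shape lies between $0$ and some $t\chi^{k^\circ}$, so $\Psi_0$ is constant.

Equation (6) now becomes

$$E_a(u)=\min_k\{\langle u,k\rangle+\kappa'_a(k)\},\qquad \kappa'_a(k)=\sup_tE_a(t\chi^k)\ge0.$$

If $s(k)<a$, then $\kappa'_a(k)=\infty$ by (4).

Suppose instead that $s(k)\ge a$. The term $\langle t\chi^k,k'\rangle$ is zero if $k'\le k$ coordinatewise, and is at least $t/6$ otherwise. Since $E_a(t\chi^k)\le t/10$, it follows that

$$E_a(t\chi^k)=\min_{k'\le k}\kappa'_a(k').$$

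The right side does not depend on $t$, and it is at most $t/10$ for every $t>0$. It is therefore zero. Hence $\kappa'_a(k)=0$, which proves the lemma. □

### D. Proof of Theorem 6

We first use the auction to decide whether $s(k)=\tau$ for some $k$. Two runs compute $p(r_0)-p(r_a)$ at any profile $c(u,R)$.

Take $a=S$ and the shape whose only nonzero entry is $u_{j,L}=1$. By Lemma 5, the result is $w_j$. So $2n$ runs give all the weights, as rationals of polynomial length.

Now take $u_{j,l}=s_{j,l}/w_j$ and $a=\tau$. Two more runs return $\min\{s(k):s(k)\ge\tau\}$, which answers the question.

It remains to encode the $q$-Clique problem, which is $\mathrm W[1]$-complete [16]. We use a standard digit encoding. Let the graph have vertex set $[V]$, and let $q\ge2$. Work in base $2V+1$, with one digit for each ordered pair $(i,i')$ of distinct elements of $[q]$. Form $n=q+\binom q2$ lists.

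- For each $i\in[q]$, a list contains one number for each vertex $v$. This number has digit $v$ in every position $(i,i')$.
- For each $i<i'$, a list contains one number for each ordered pair $(v,v')$ of adjacent vertices. This number has digit $V-v$ in position $(i,i')$ and digit $V-v'$ in position $(i',i)$.

All other digits are zero, and the target has digit $V$ in every position. No carries occur. One number from each list can sum to the target exactly when the graph has a $q$-clique.

Pad each list to length $L=\max\{H,V^2\}$ with distinct numbers just above the target. Subtract each list's minimum from its entries and from the target. If the new target lies outside $[0,S]$, answer no. Otherwise, run the procedure above.

Since $H$ depends only on $q$ and $\xi$, the total time is a computable function of $q$ times a fixed polynomial in $V$. Hence $\mathrm{FPT}=\mathrm W[1]$. □

## VII. CONCLUSIONS

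In the model of [1] with no indispensable seller, a deterministic truthful polynomial-time auction can be $(2+\delta)$-competitive for any number of XOR bids, provided the price spread is polynomially bounded. Unless $\mathrm{FPT}=\mathrm W[1]$, the constant 2 cannot be lowered in that regime. For unrestricted prices the same auction is $(M+\delta)$-competitive, and we leave open whether a constant ratio is possible there. Our incentive guarantee holds round by round. It does not address private quantities, or sellers who withhold charge for later rounds.
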